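\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dn}{\downarrow}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Neyman-Pearson lemma for whole sequences of conformal p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal changepoint methods use a score to turn data into a sequence of p-values, and then test that sequence for uniformity. The likelihood ratio is known to be the best score for one p-value. We prove that it is the best score for the whole sequence, at every sample size, even against scores that are retrained on the bag of observations at each step. Specifically, we give a rearrangement of rejection regions under which any test, built on any score, becomes a monotone test built on the likelihood ratio, with the same size and at least the same power against every changepoint. The rearrangement also maps stopping times to stopping times. This yields complete class theorems for conformal confidence sets and change detectors, and solves, for changepoint alternatives, Vovk's problem of jointly optimizing the conformity measure and the betting martingale. Finally, for several Gaussian mean changes, we show that ranking the raw observations is optimal at all horizons exactly when no mean falls strictly between two earlier ones.
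\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A conformal changepoint method has two stages. First, a \emph{score} converts the observations into p-values, which are independent and uniform as long as nothing has changed. Then a test looks for a departure from that law. The MCP algorithm of \citet{DR25} applies Kolmogorov-Smirnov (KS) tests to each column of a matrix of such p-values; online methods apply a stopping rule.

Suppose, for example, that two engineers monitor a machine, and both know how its readings are distributed before and after a fault. The first scores each reading by its likelihood ratio. The second retrains a model on the accumulated readings at every step, and passes the resulting p-values to a test of her own design. Can the second engineer do better? The conformal Neyman-Pearson lemma of \citet{DR25} concerns a single p-value and a fixed score, so it does not decide this. Nor does sufficiency: the p-values retain only ranks, and a retrained score can use its ordering of the points to pass on information about their values. In fact, if both engineers must use the KS test, the second can win (Example~\ref{ex:ks}). We show that the first can always match her by rearranging the test.

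We now set up the problem formally. Let $[n]=\{1,\dots,n\}$, and write $|A|$ for the Lebesgue measure of a Borel set $A$. The observations take values in a measurable space $\X$, and $\llbracket X_1,\dots,X_r\rrbracket$ is the \emph{bag} (multiset) of the first $r$ of them. A \emph{score family} $s=(s_r)_{r\geq1}$ consists of measurable functions of a point and a bag, with values in $[-\infty,\infty]$. With $\kappa_{rj}=s_r(X_j;\llbracket X_1,\dots,X_r\rrbracket)$, its conformal p-values are
\begin{equation}\label{eq:p}
p_r[s]=\frac1r\sum_{j=1}^r\left(\ind_{\kappa_{rj}>\kappa_{rr}}+\theta_r\,\ind_{\kappa_{rj}=\kappa_{rr}}\right),\qquad p[s]=(p_1[s],\dots,p_n[s]),
\end{equation}
where the $\theta_r$ are i.i.d.\ $\mathrm{Unif}(0,1)$ and independent of the data. A score is \emph{fixed} if it depends on neither $r$ nor the bag. For exchangeable data, $p[s]$ is uniform on $(0,1)^n$ for every $s$ \citep{VNG03}. A test is therefore a Borel set $A\subseteq(0,1)^n$, and its size is $|A|$. Scores and tests that use independent training data or simulation are handled by conditioning on that randomness.

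Under $\P_\xi$, the observations are independent, with law $P_0$ up to time $\xi$ and law $P_1$ afterwards. Let $f_0,f_1$ be their densities with respect to $P_0+P_1$, chosen so that $f_0+f_1=1$, and let $\ell=f_1/f_0\in[0,\infty]$. Our contributions are as follows.

\begin{itemize}
\item We define a volume-preserving map $A\mapsto A^\dn$, which does not depend on $s$, $\xi$, $P_0$ or $P_1$, and prove that
\[
\P_\xi(p[s]\in A)\leq\P_\xi(p[\ell]\in A^\dn).
\]
This holds for all $n$, with no regularity conditions (Theorem~\ref{thm:main}).
\item We deduce that every MCP-type confidence set with non-adaptive scores, and every conformal change detector, is dominated by one that uses the likelihood ratio. The dominating detector has the same distribution of false alarm times. We also identify a conformal test martingale that is log-optimal over all score families and all betting strategies, at all horizons at once.
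\item We prove a converse: a fixed score is optimal only if it sorts the data by likelihood ratio, in one direction or the other (Theorem~\ref{thm:unique}). Being a sufficient statistic is not enough.
\item For sequences of Gaussian means, we determine exactly when a score that uses the bag can beat every fixed score at some horizon (Theorem~\ref{thm:multi}).
\end{itemize}

Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:consequences} applies it to localization and detection. Section~\ref{sec:other} gives the converse and two counterexamples to stronger statements, and Section~\ref{sec:multi} treats multiple changepoints. Proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\paragraph{Optimal scores for one p-value.}
\citet{DR25} show that the likelihood ratio maximizes the expected rank of one post-change observation among fixed scores. Their theorem also includes a comparison with arbitrary tests, which we do not use; see Example~\ref{ex:adaptive}. \citet{BR25} study the asymptotics of MCP and estimated scores. \citet{HR26} replace each MCP column by one permutation p-value and find its optimal score, and \citet{TBR26} develop the link between conformal optimality and classical testing. These finite-sample results reduce to the classical Neyman-Pearson lemma. That route is closed for a sequence of p-values, since the best conformal test can be strictly weaker than the best permutation test.

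\paragraph{Optimal conformal \emph{detection}.}
Conformal test martingales originate in \citet{VNG03}; see \citet{V21} for the associated detectors. \citet{V24} proves that the Bayes-Kelly martingale is log-optimal for a \emph{given} conformity measure, and poses the joint optimization of the conformity measure and the bets, for a given alternative, as an open problem. Corollary~\ref{cor:kelly} solves it for changepoint alternatives. The likelihood ratio process of the p-values is also studied by \citet{LP24} and \citet{DWZD26}. \citet{VNG24} use the likelihood ratio score, with bets motivated by the limit of a long pre-change segment.

The closest result is that of \citet{BR26}. They support the likelihood ratio score by a data processing inequality, and construct conformal detectors with learned scores whose delays are first-order minimax as the changepoint tends to infinity. Their guarantee is asymptotic and adapts to unknown distributions. Ours compares procedures within the conformal class, and is exact: it holds for every changepoint, every false alarm distribution and every quantile of the delay.

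\paragraph{Rank tests and rearrangements.}
Probabilities of rankings under alternatives were studied by \citet{H51}, \citet{L53} and \citet{S56}. For a \emph{fixed} score and a \emph{monotone} test, optimality of the likelihood ratio follows from dominance of its ROC curve and a classical quantile coupling; \citet{CDV09} use ROC optimality in this way for the Wilcoxon test. That argument covers neither retrained scores nor non-monotone tests, and MCP uses both. Our hypothesis on the alternative is a signed version of the ``decreasing in transposition'' property of \citet{HPS77}. The map $A\mapsto A^\dn$ is the coordinate compression familiar from isoperimetry \citep[e.g.,][]{BL91}. What is new is that compressing \emph{in time order} removes the effect of an arbitrary score family.

\section{The joint conformal Neyman-Pearson lemma}\label{sec:main}

\begin{definition}[Rearrangement]
For a Borel set $A\subseteq(0,1)^n$ and $r\in[n]$, let
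\[
C_rA=\bigl\{u\in(0,1)^n:\ u_r<|\{z:(u_1,\dots,u_{r-1},z,u_{r+1},\dots,u_n)\in A\}|\bigr\}.
\]
The \emph{rearrangement} of $A$ is $A^\dn=C_n\cdots C_2C_1A$.
\end{definition}

In words, we push the rejection region towards small values of the first p-value, then of the second, and so on. Call a set \emph{monotone} if decreasing any coordinate of a point in the set keeps the point in the set.

\begin{lemma}\label{lem:basic}
For Borel sets $A,A'\subseteq(0,1)^n$:
(i) $A^\dn$ is Borel and $|A^\dn|=|A|$;
(ii) $A\subseteq A'$ implies $A^\dn\subseteq (A')^\dn$;
(iii) $(A\times(0,1))^\dn=A^\dn\times(0,1)$;
(iv) $A^\dn$ is monotone.
\end{lemma}

The theorem applies to more than a single change. Write $x^{ij}$ for the vector $x$ with entries $i$ and $j$ exchanged.

\begin{definition}[Ordered alternatives]
The law of $(X_1,\dots,X_n)$ is \emph{ordered} by a fixed score $h$, with signs $\epsilon_1,\dots,\epsilon_n\in\{-1,1\}$, if it has a finite density $f$ with respect to $\mu^{\otimes n}$, for some $\sigma$-finite $\mu$, such that
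\begin{equation}\label{eq:ordered}
f(x)\geq f(x^{ij})\quad\text{whenever } i<j\text{ and }\epsilon_jh(x_i)\leq\epsilon_jh(x_j).
\end{equation}
We then write $s^*$ for the score family $s_r^*=\epsilon_rh$. Unless stated otherwise, all signs are $+1$.
\end{definition}

Every $\P_\xi$ is ordered by $\ell$. Indeed, an exchange within a segment does not change the density, and for $i\leq\xi<j$ we have $f_0(x_i)f_1(x_j)-f_0(x_j)f_1(x_i)=f_1(x_j)-f_1(x_i)$. Condition~\eqref{eq:ordered} is preserved by mixtures, so $\xi$ may be random. It also covers monotone drift in a one-parameter exponential family. With signs, it covers any pattern of switches between $P_0$ and $P_1$: take $\epsilon_j=1$ exactly when $X_j\sim P_1$.

\begin{theorem}[Joint conformal Neyman-Pearson lemma]\label{thm:main}
Suppose that the law $\P$ of $(X_1,\dots,X_n)$ is ordered by $h$, with any signs. Then, for every score family $s$ and every Borel set $A\subseteq(0,1)^n$,
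\[
\P(p[s]\in A)\leq\P(p[s^*]\in A^\dn).
\]
\end{theorem}

Here is the idea. Condition on the final bag. A score family then tells us how to read off the data backwards: $p_n$ selects the last observation from the bag, $p_{n-1}$ selects one of those that remain, and so on. Suppose that the first $r-1$ steps have already been converted to $s^*$. With the other ranks held fixed, replacing the $r$th observation by its neighbor in the order of $h$ changes the data by a single transposition. By \eqref{eq:ordered}, the likelihood then moves in a direction that does not depend on the other ranks. Sorting step $r$ and compressing coordinate $r$ can therefore only increase the power.

To state the consequences, define the \emph{power envelope} of a score family by
\[
\beta_n(\alpha;s)=\max_{|A|=\alpha}\P(p[s]\in A).
\]
Theorem~\ref{thm:main} gives $\beta_n(\alpha;s)\leq\beta_n(\alpha;s^*)$ for all $\alpha$. Thus $p[s^*]$ is at least as informative as $p[s]$, in the sense of \citet{B53}, for testing exchangeability against $\P$.

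The law of $p[\ell]$ is explicit. For a permutation $\pi$ of $[n]$, define its sequential ranks and its \emph{cell} by
\begin{equation}\label{eq:cell}
R_r(\pi)=\#\{i\leq r:\epsilon_r\pi(i)\leq\epsilon_r\pi(r)\},\qquad
I_\pi=\{u\in(0,1)^n:\lceil ru_r\rceil=R_r(\pi)\text{ for all }r\}.
\end{equation}
The map $\pi\mapsto(R_1,\dots,R_n)$ is a bijection onto $[1]\times\dots\times[n]$, as one sees by recovering $\pi(n),\pi(n-1),\dots$ in turn. So the cells partition the cube into $n!$ boxes of equal volume. By \eqref{eq:p}, every $p[s]$ has a density $\Lambda_n^s$ that is constant on each cell. If $P_0$ and $P_1$ are mutually absolutely continuous, the formula of \citet{H51} gives, under $\P_\xi$,
\begin{equation}\label{eq:hoeffding}
\Lambda_n^\ell=\E\prod_{i=\xi+1}^nL_{\pi(i)}\quad\text{on }I_\pi,
\end{equation}
where $L_1\geq\dots\geq L_n$ are the values of $\ell$ at $n$ independent draws from $P_0$. We rederive this, allowing ties, in the proof of Theorem~\ref{thm:unique}.

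\section{Consequences for localization and detection}\label{sec:consequences}

\subsection{Confidence sets from the matrix of conformal p-values}

For each candidate $t\in[n]$, MCP computes left p-values from $(X_1,\dots,X_t)$ and right p-values from the reversed list $(X_n,\dots,X_{t+1})$. We take both as in \eqref{eq:p}, with independent randomization and with score families that may depend on $t$. Let $p^{(t)}\in(0,1)^n$ be the resulting column, listing the left and then the right p-values in the order in which they are computed. The scores are called \emph{non-adaptive} if neither side's scores use the data on the other side; they may still use their own bags. Tests $A_1,\dots,A_n$ give the confidence set
\[
\mathcal C=\{t\in[n]:p^{(t)}\notin A_t\}.
\]
This includes the KS statistic with any rule for combining the two sides. Let $\mathcal C^\dn$ be the set obtained from the left score $\ell$, the right score $1/\ell$ and the tests $A_t^\dn$.

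\begin{corollary}[Complete class for localization]\label{cor:mcp}
Let $\mathcal C$ use non-adaptive scores. Whenever the segments before and after $\xi$ are independent and each exchangeable, both $\mathcal C$ and $\mathcal C^\dn$ cover $\xi$ with probability $1-|A_\xi|$. Moreover,
\[
\P_\xi(t\in\mathcal C^\dn)\leq\P_\xi(t\in\mathcal C)\qquad\text{for all }t,\xi\in[n].
\]
\end{corollary}

This identifies the best confidence set of this form. Fix weights $\omega_1,\dots,\omega_n\geq0$, and let $\Lambda_k^{(t)}$ be the density of column $t$ under $\P_k$ when the scores are $\ell$ and $1/\ell$. Take $A_t$ to be a set of volume $\alpha$ on which $\sum_k\omega_k\Lambda_k^{(t)}$ is largest. Since
\[
\sum_k\omega_k\,\E_k[\#\mathcal C]=\sum_t\sum_k\omega_k\,\P_k(t\in\mathcal C),
\]
the corollary and the classical Neyman-Pearson lemma show that this choice minimizes the weighted expected size over all non-adaptive scores and all column tests of level $\alpha$.

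For adaptive scores, Theorem~\ref{thm:main} applies to each half of a column separately, by conditioning on the other side. Example~\ref{ex:adaptive} shows that it fails for the two halves jointly.

\subsection{Change detectors and test martingales}

A \emph{conformal detector} consists of a score family $s$ and Borel sets $A_n\subseteq(0,1)^n$ with $A_n\times(0,1)\subseteq A_{n+1}$. It stops at
\[
\tau=\inf\{n:(p_1[s],\dots,p_n[s])\in A_n\}.
\]
Every stopping rule based on the p-values has this form, including the conformal CUSUM and Shiryaev-Roberts procedures. Let $\tau^\dn$ be the detector with score $\ell$ and sets $A_n^\dn$.

\begin{corollary}[Complete class for detection]\label{cor:detect}
For exchangeable data, $\tau^\dn$ and $\tau$ have the same distribution. Under every $\P_\xi$,
\[
\P_\xi(\tau^\dn\leq n)\geq\P_\xi(\tau\leq n)\qquad\text{for all }n,
\]
with equality for $n\leq\xi$. In particular, $\E_\xi[\tau^\dn-\xi\mid\tau^\dn>\xi]\leq\E_\xi[\tau-\xi\mid\tau>\xi]$ whenever $\P_\xi(\tau>\xi)>0$.
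\end{corollary}

One detector thus matches or improves the delay at every changepoint, and keeps both the false alarm probability and the average run length.

A \emph{conformal test martingale} is a process $M_n(p[s])$, where the functions $M_n\geq0$ on $(0,1)^n$ satisfy $M_0=1$ and $\int_0^1M_n(v,z)\,dz=M_{n-1}(v)$.

\begin{corollary}[Joint log-optimality]\label{cor:kelly}
Suppose that under $\P$ every initial segment of $X_1,X_2,\dots$ is ordered by $h$, with signs $\epsilon_1,\epsilon_2,\dots$. Then $\Lambda_n^{s^*}(p[s^*])$ is a conformal test martingale, and every conformal test martingale, with any score family, satisfies
\[
\E\log M_n(p[s])\leq\E\log\Lambda_n^{s^*}(p[s^*])\qquad\text{for all }n.
\]
\end{corollary}

For a change from $P_0$ to $P_1$ with any prior on its time, the problem of \citet{V24} is therefore solved by the score $\ell$ with Bayes-Kelly betting.

\subsection{Unknown distributions}

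The validity of these procedures never depends on $\ell$ being correct. Because $A^\dn$ is monotone, their power is also robust. For a mutually absolutely continuous pair $(P_0,P_1)$ and a fixed score $h$, let
\begin{equation}\label{eq:U}
U(x,v)=P_0(h>h(x))+v\,P_0(h=h(x)).
\end{equation}
The \emph{ROC curve} of $h$ is the distribution function of $U(X,V)$ for independent $X\sim P_1$ and $V\sim\mathrm{Unif}(0,1)$.

\begin{corollary}[Least favorable pairs]\label{cor:roc}
Let $(P_0,P_1)$ and $(Q_0,Q_1)$ be two mutually absolutely continuous pairs, with changepoint laws $\P_\xi$ and $\mathbb Q_\xi$. Suppose that the ROC curve of $h$ for $(Q_0,Q_1)$ is pointwise at least that of $\ell$ for $(P_0,P_1)$. Then, for all $s$, $A$ and $\xi$,
\[
\P_\xi(p[s]\in A)\leq\mathbb Q_\xi(p[h]\in A^\dn).
\]
\end{corollary}

For example, consider all changes from $\mathcal N(m,\sigma^2)$ to $\mathcal N(m+\delta\sigma,\sigma^2)$, with $m$, $\sigma$ and $\delta\geq\delta_0>0$ unknown. Take $(P_0,P_1)$ to be a pair with $\delta=\delta_0$. The corollary shows that the worst-case power of any conformal test, however its score is learned, is at most the worst-case power of the rearranged test with the score $h(x)=x$.

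\section{Can another score do as well?}\label{sec:other}

Any injective function of $\ell$ is sufficient, so it attains equality in the data processing inequality for one observation. Conformal p-values require more. Say that a fixed score $s$ \emph{agrees} with $\ell$ if $s(x)\geq s(y)$ implies $\ell(x)\geq\ell(y)$ for $P_0^{\otimes2}$-almost every $(x,y)$.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $P_0$ and $P_1$ be mutually absolutely continuous, let $1\leq\xi<n$, and let $s$ be a fixed score. Under $\P_\xi$, we have $\beta_n(\alpha;s)=\beta_n(\alpha;\ell)$ for all $\alpha$ if and only if $s$ or $-s$ agrees with $\ell$.
\end{theorem}

The next two examples mark the limits of Theorem~\ref{thm:main}. Both use $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(1,1)$.

\begin{example}[The test must be rearranged]\label{ex:ks}
Consider the left KS test of MCP at $t=3$, when $\xi=2$. For $0<c\leq1/3$, the KS distance of three points from uniformity exceeds $1-c$ exactly on
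\[
A=(0,c)^3\cup(1-c,1)^3.
\]
This describes the test at every level $2c^3\leq2/27$, including $0.05$. By \eqref{eq:hoeffding}, the density of $p[\ell]$ is $q_{\lceil3u_3\rceil}$, where $q_j=\E L_j$ and $q_1>q_2>q_3$. The power with the score $\ell$ is therefore $c^3(q_1+q_3)$. Now modify the score at step three by exchanging the scores of the two smallest points in the bag. The power rises to $c^3(q_1+q_2)$. So $\ell$ is \emph{not} the best score for the KS test. The rearranged test is $A^\dn=(0,c)^2\times(0,2c)$, and with $\ell$ it is at least as powerful as the KS test with any score.
\end{example}

\begin{example}[Adaptive scores can communicate]\label{ex:adaptive}
Take $n=6$, $t=4$ and $\xi=2$, and set
\[
a=\sgn(X_2-X_1),\quad b=\sgn(X_5-X_6),\quad d=\sgn(X_3+X_4-X_1-X_2)\,\ind_{X_3\neq X_4},
\]
with $\sgn0=0$. Use the adaptive left score $x\mapsto bx$ and right score $x\mapsto adx$. Reject when the second left p-value and the second right p-value lie on the same side of $1/2$. If $abd\neq0$, their sides are determined by $ab$ and $abd$, respectively. Otherwise the second right p-value is independent noise. Given the data, the rejection probability is thus $(1+a^2b^2d)/2$. Exchanging $(X_1,X_2)$ with $(X_3,X_4)$ negates $a^2d$, so the test has size $1/2$ whenever the two segments are independent and exchangeable.

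Under $\P_2$, this test almost surely rejects exactly when $X_3+X_4>X_1+X_2$. Given the left bag, the likelihood of an ordering is proportional to $e^{X_3+X_4}$, so this is the unique most powerful conditional test of size $1/2$. It is not a function of the ranks: when $X_3$ and $X_4$ are the two extremes, both outcomes have positive probability. On the other hand, with the scores $\ell$ and $1/\ell$, the right half of the column is independent noise under $\P_2$, and any column test is a randomized function of the left ranks. At size $1/2$, it therefore has strictly smaller power.
\end{example}

Example~\ref{ex:adaptive} also shows that, with two observations on each side of the change, no test based on $p[\ell]$ need be most powerful among \emph{all} valid tests. Optimality statements for conformal p-values must in general be made within the conformal class.

\section{Extension to several changepoints}\label{sec:multi}

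With three or more distributions, an exchange of two observations can raise or lower the likelihood depending on the other ranks, and the argument for Theorem~\ref{thm:main} breaks down. For Gaussian means, we can say exactly when the conclusion does too. Let $\id$ denote the fixed score $x\mapsto x$. Call $\mu_r$ a \emph{record} if $\mu_r\geq\mu_i$ for all $i<r$, or $\mu_r\leq\mu_i$ for all $i<r$.

\begin{theorem}[When the bag helps]\label{thm:multi}
Let $X_r\sim\mathcal N(\mu_r,1)$ be independent.
\begin{enumerate}
\item[(a)] Every fixed score $s$ satisfies $\beta_n(\alpha;s)\leq\beta_n(\alpha;\id)$ for all $n$ and $\alpha$.
\item[(b)] If $\mu_1,\dots,\mu_n$ are all records, the same inequality holds at horizon $n$ for every score family.
\item[(c)] If $\mu_n$ is not a record, there are a score family $s$ and a level $\alpha$ with $\beta_n(\alpha;s)>\beta_n(\alpha;\id)$.
\end{enumerate}
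Hence $\id$ is optimal at all horizons and levels if and only if every mean is a record.
\end{theorem}

For instance, the multiple-changepoint simulation of \citet{DR25} has segment means $(-1,\,1/2,\,3/2,\,-2,\,-1)$. As a way of testing exchangeability of an initial stretch of that sequence, ranking the raw data is optimal throughout the first four segments. At every horizon in the fifth, some score that uses the bag is strictly better at some level.

\section{Conclusion}

For a single change, monotone tests of likelihood ratio p-values form an essentially complete class among conformal tests, and the same holds for detectors and for MCP-type confidence sets with non-adaptive scores. Retraining on the bag remains useful for learning the likelihood ratio, but it cannot improve on knowing it. This stops being true once a new regime falls between two earlier ones, and we do not identify an optimal score in that case. Our results concern scores of the form \eqref{eq:p}. They cover any further processing of the p-values, but not scores that combine the raw observations with feedback from earlier p-values.

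\appendix
\section{Proofs}\label{app:proofs}

We start with the properties of the rearrangement and two auxiliary lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By Fubini's theorem, the length of a section of a Borel set is a Borel function of the other coordinates. So $C_rA$ is Borel and has the same volume as $A$, which gives (i). Each $C_r$ preserves inclusion, which gives (ii). For $r\leq n$ we have $C_r(A\times(0,1))=(C_rA)\times(0,1)$, and $C_{n+1}$ fixes every set of this product form. This gives (iii).

For (iv), $C_rA$ is monotone in coordinate $r$ by construction. If $A$ is monotone in a coordinate $q\neq r$, the lengths of its sections in direction $r$ are nonincreasing in $u_q$, so $C_rA$ is also monotone in coordinate $q$.
\end{proof}

The next lemma disposes of ties. The \emph{ranking} of $x\in\X^n$ by $h$ is a permutation $\pi$ drawn uniformly from those that satisfy $\pi(i)<\pi(j)$ whenever $h(x_i)>h(x_j)$. Equivalently, we rank from the top and break ties with i.i.d.\ uniform variables.

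\begin{lemma}[Ties]\label{lem:ties}
Fix $h$, signs $\epsilon_r$ and data $x\in\X^n$. The vector of p-values of the score family $(\epsilon_rh)_r$ has the law of a uniform point of $I_\pi$, where $\pi$ is the ranking of $x$ by $h$.
\end{lemma}

\begin{proof}
Let $c_r=\#\{i\leq r:\epsilon_rh(x_i)>\epsilon_rh(x_r)\}$ and $b_r=\#\{i\leq r:h(x_i)=h(x_r)\}$. The p-values are uniform on the box $\prod_r(c_r/r,(c_r+b_r)/r)$, which has volume $\prod_rb_r/n!$. Every possible ranking $\pi$ satisfies $c_r<R_r(\pi)\leq c_r+b_r$, so its cell lies in this box up to a null set. The number of possible rankings is the product of the factorials of the sizes of the tie classes, which equals $\prod_rb_r$. Their cells therefore fill the box.
\end{proof}

The following deterministic inequality is the main step. An \emph{arrangement} of a set $B$ of $n$ integers is a bijection $\pi:[n]\to B$. Its sequential ranks and cell are again defined by \eqref{eq:cell}.

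\begin{lemma}[Compression]\label{lem:compress}
Let $w$ be a nonnegative function on the arrangements of $B$, and define $H=n!\,w(\pi)$ on $I_\pi$. Suppose that $H$ is nonincreasing in each coordinate. For every nonempty $S\subseteq B$, let $(k_{S,a})_{a\in S}$ be probability densities on $(0,1)$ with $\sum_{a\in S}k_{S,a}=\#S$ almost everywhere. Then, for every Borel set $A\subseteq(0,1)^n$,
\begin{equation}\label{eq:compress}
\sum_\pi w(\pi)\int_A\prod_{r=1}^nk_{\pi([r]),\pi(r)}(u_r)\,du\leq\int_{A^\dn}H(u)\,du.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$, both sides equal $w|A|$.

Let $n\geq2$, and write $u=(v,z)$ with $z\in(0,1)$. Let $b_j$ be the element of $B$ that gives $R_n=j$ when it is placed last. Put $k_j=k_{B,b_j}$, and let $H_j(v)$ be the value of $H(v,z)$ when $\lceil nz\rceil=j$. Consider the set $B\setminus\{b_j\}$ with weights $\pi'\mapsto w(\pi',b_j)$. The associated function is $H_j/n$, so the induction hypothesis applies to it.

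Let $A_z=\{v:(v,z)\in A\}$ and $D=C_{n-1}\cdots C_1A$. The section of $D$ at $z$ is $(A_z)^\dn$. Splitting the sum in \eqref{eq:compress} according to $\pi(n)$ and applying the induction hypothesis to $A_z$, we bound the left side by
\[
\sum_{j=1}^n\int_0^1k_j(z)\int_{(A_z)^\dn}\frac{H_j(v)}{n}\,dv\,dz=\int\sum_{j=1}^nH_j(v)\,m_j(v)\,dv,
\]
where
\[
m_j(v)=\frac1n\int_0^1\ind_{(v,z)\in D}\,k_j(z)\,dz.
\]
Since $k_j$ is a probability density, $0\leq m_j(v)\leq1/n$. Since $\sum_jk_j=n$, the sum of the $m_j(v)$ is $\lambda(v)=|\{z:(v,z)\in D\}|$. Hence $m_1+\dots+m_j\leq\min(j/n,\lambda)$. We also have $H_1(v)\geq\dots\geq H_n(v)\geq0$. Setting $H_{n+1}=0$ and summing by parts gives
\[
\sum_{j=1}^nH_j(v)\,m_j(v)\leq\sum_{j=1}^n\bigl(H_j(v)-H_{j+1}(v)\bigr)\min\bigl(j/n,\lambda(v)\bigr)=\int_0^{\lambda(v)}H(v,z)\,dz.
\]
The integral of the right side over $v$ is the integral of $H$ over $C_nD=A^\dn$.
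\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K_s(x,A)$ be the probability that $p[s]\in A$ when the data are $x$, and write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. As $\mu^{\otimes n}$ is permutation invariant,
\[
\P(p[s]\in A)=\frac1{n!}\int\sum_\pi f(x_\pi)K_s(x_\pi,A)\,d\mu^{\otimes n}(x).
\]
It thus suffices to show that for every $x$, with $w(\pi)=f(x_\pi)$,
\begin{equation}\label{eq:bagwise}
\sum_\pi w(\pi)K_s(x_\pi,A)\leq\sum_\pi w(\pi)K_{s^*}(x_\pi,A^\dn).
\end{equation}
Both sides are symmetric in $x$, so we may assume that $h(x_1)\geq\dots\geq h(x_n)$. Define $H=n!\,w(\pi)$ on $I_\pi$.

First, we check that $H$ is nonincreasing in each coordinate. Suppose that $R_r(\pi)<r$. Let $a=\pi(r)$, and let $b$ be the element that follows $a$ when $\pi([r])$ is listed in increasing order (if $\epsilon_r=1$) or decreasing order (if $\epsilon_r=-1$). Then $b=\pi(i)$ for some $i<r$. Let $\pi'$ be $\pi$ with entries $i$ and $r$ exchanged, so that $R_r(\pi')=R_r(\pi)+1$. For $q>r$, the rank $R_q$ is unchanged because $\pi([q])$ and $\pi(q)$ are unchanged. For $q<r$, it is unchanged because no element of $\pi([r])$ lies strictly between $a$ and $b$. So $I_{\pi'}$ is the cell that follows $I_\pi$ in direction $r$. Since $\epsilon_rh(x_b)\leq\epsilon_rh(x_a)$, condition~\eqref{eq:ordered} gives $w(\pi)\geq w(\pi')$, as required.

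Next, we identify the left side of \eqref{eq:bagwise}. For $S\subseteq[n]$ of size $r$, score the points $(x_j)_{j\in S}$ by $s_r$, using their bag. For $a\in S$, let $c$ be the number of these scores that exceed the score of $x_a$, and $e$ the number that equal it. Let $k_{S,a}$ be the uniform density on $(c/r,(c+e)/r)$. The $e$ members of a tie class share this density, of height $r/e$, and the intervals of the different classes partition $(0,1)$ up to endpoints. Thus $\sum_{a\in S}k_{S,a}=r$ almost everywhere. On the data $x_\pi$, the p-values are independent with densities $k_{\pi([r]),\pi(r)}$. By Lemma~\ref{lem:compress}, the left side of \eqref{eq:bagwise} is at most $\int_{A^\dn}H$.

Finally, we identify the right side. Let $G$ be the group of permutations $\gamma$ with $h(x_{\gamma(j)})=h(x_j)$ for all $j$. It is generated by transpositions of tied points, to which \eqref{eq:ordered} applies in both directions. Hence $w(\gamma\pi)=w(\pi)$ for $\gamma\in G$. The ranking of $x_\pi$ by $h$ is uniform on $\{\gamma\pi:\gamma\in G\}$. By Lemma~\ref{lem:ties}, the right side of \eqref{eq:bagwise} equals
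\[
\frac1{\#G}\sum_{\gamma\in G}\sum_\pi w(\pi)\,n!\,|A^\dn\cap I_{\gamma\pi}|=\sum_\pi n!\,w(\pi)\,|A^\dn\cap I_\pi|=\int_{A^\dn}H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mcp}]
If the two segments are independent and exchangeable, the halves of column $\xi$ are independent and uniform. The coverage statement then follows from Lemma~\ref{lem:basic}(i).

Under $\P_\xi$, the halves of every column $t$ are independent. The law of $(X_1,\dots,X_t)$ is ordered by $\ell$, and that of $(X_n,\dots,X_{t+1})$ by $1/\ell$. Condition on the right p-values and apply Theorem~\ref{thm:main} to the corresponding section of $A_t$. This shows that the rejection probability does not decrease when we replace the left scores by $\ell$ and $A_t$ by $C_t\cdots C_1A_t$. Now condition on the new left p-values and apply the theorem on the right. This replaces the right scores by $1/\ell$ and the test by $C_n\cdots C_1A_t=A_t^\dn$.
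\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:detect}]
By Lemma~\ref{lem:basic}(ii) and (iii),
\[
A_n^\dn\times(0,1)=(A_n\times(0,1))^\dn\subseteq A_{n+1}^\dn.
\]
So $\{\tau^\dn\leq n\}=\{(p_1[\ell],\dots,p_n[\ell])\in A_n^\dn\}$. If $X_1,\dots,X_n$ are exchangeable, this event and $\{\tau\leq n\}$ both have probability $|A_n|$. Theorem~\ref{thm:main} gives the inequality under $\P_\xi$. The last claim follows from $\E_\xi[(\tau-\xi)_+]=\sum_{n\geq\xi}\P_\xi(\tau>n)$ and $\P_\xi(\tau^\dn>\xi)=\P_\xi(\tau>\xi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kelly}]
The functions $\Lambda_n^{s^*}$ are the densities of successive marginals of one process, so they satisfy the martingale condition. Apply Theorem~\ref{thm:main} to the union of the $j$ cells on which $\Lambda_n^s$ is largest. Its rearrangement has volume $j/n!$, so the sum of the $j$ largest cell values of $\Lambda_n^s$ is at most the corresponding sum for $\Lambda_n^{s^*}$. The totals are equal. By the majorization inequality \citep{HLP52}, $\int\Phi(\Lambda_n^s)\leq\int\Phi(\Lambda_n^{s^*})$ for every continuous convex $\Phi$. Since $\int M_n=1$, Gibbs' inequality and the choice $\Phi(y)=y\log y$ give
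\[
\E\log M_n(p[s])\leq\int\Lambda_n^s\log\Lambda_n^s\leq\int\Lambda_n^{s^*}\log\Lambda_n^{s^*}=\E\log\Lambda_n^{s^*}(p[s^*]).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:roc}]
Consider any mutually absolutely continuous pair and any fixed score, with ROC curve $\rho$. Break ties with i.i.d.\ uniform variables $V_i$, smaller values first, and let $U_i=U(X_i,V_i)$ as in \eqref{eq:U}. For $i\leq\xi$, the variable $U_i$ is uniform, by the randomized probability integral transform \citep{B07}. For $i>\xi$, it has distribution function $\rho$, which is continuous by absolute continuity. If observation $i$ is ranked before observation $j$, then $U_i\leq U_j$, and the $U_i$ are almost surely distinct. By Lemma~\ref{lem:ties}, the p-values therefore have the joint law of
\[
\frac{\#\{i<r:U_i<U_r\}+\theta_r}{r},\qquad r\in[n].
\]
We may realize $U_i$ as $W_i$ for $i\leq\xi$ and as $\rho^{-1}(W_i)$ for $i>\xi$, where the $W_i$ are i.i.d.\ uniform. The quantile function $\rho^{-1}$ is strictly increasing because $\rho$ is continuous. Raising $\rho$ pointwise thus keeps the order within each segment and weakly lowers every post-change $U_i$. No p-value increases under this coupling. Since $A^\dn$ is monotone,
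\[
\mathbb Q_\xi(p[h]\in A^\dn)\geq\P_\xi(p[\ell]\in A^\dn),
\]
and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Rank $n$ independent draws from $P_0$ by $s$, breaking ties as in the previous proof. Let $L^s_j\in(0,\infty)$ be the value of $\ell$ at the point of rank $j$. Under $P_0^{\otimes n}$, the ranking is uniform and independent of $L^s$. The density of $\P_\xi$ with respect to $P_0^{\otimes n}$ is $\prod_{i>\xi}\ell(X_i)$, so Lemma~\ref{lem:ties} gives
\[
\Lambda_n^s=\E\prod_{i>\xi}L^s_{\pi(i)}\quad\text{on }I_\pi.
\]
For $s=\ell$, this is \eqref{eq:hoeffding}. If $s$ agrees with $\ell$, then $L^s$ is almost surely nonincreasing and $\Lambda_n^s=\Lambda_n^\ell$. Replacing $s$ by $-s$ reflects the law of the p-values through $u\mapsto1-u$, which does not change the envelope. This proves sufficiency.

Conversely, suppose that the envelopes are equal. Their values at the levels $j/n!$ determine the sorted cell probabilities, so $\int(\Lambda_n^s)^2=\int(\Lambda_n^\ell)^2<\infty$. Write $L=L^s$, let $L'$ be an independent copy, and put $m=n-\xi$. With $e_m$ the $m$th elementary symmetric polynomial,
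\[
\int(\Lambda_n^s)^2=\binom nm^{-1}\E\,e_m(L_1L_1',\dots,L_nL_n').
\]
The same formula holds for $\ell$, with both $L$ and $L'$ sorted in nonincreasing order.

Call a pair $a\neq b$ discordant if $(L_a-L_b)(L_a'-L_b')<0$. Exchanging $L_a$ and $L_b$ changes the polynomial by
\[
-(L_a-L_b)(L_a'-L_b')\,e_{m-1}\bigl((L_jL_j')_{j\neq a,b}\bigr).
\]
This is strictly positive for a discordant pair, since $0\leq m-1\leq n-2$. Repeating such exchanges ends at an arrangement with no discordant pair, where the polynomial takes the same value as for the two sorted vectors. Equality of the expectations therefore forces $(1,n)$ to be almost surely not discordant. By independence, $\P(L_1>L_n)\,\P(L_1<L_n)=0$.

Suppose that $L_1\geq L_n$ almost surely. Define $U$ by \eqref{eq:U} with $h=s$. With respect to $(P_0\otimes\mathrm{Unif}(0,1))^{\otimes2}$, the first and last ranked points, together with their tie-breakers, have density
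\[
n(n-1)\,\bigl(U(y,v')-U(x,v)\bigr)^{n-2}\,\ind_{U(x,v)<U(y,v')}.
\]
Hence $\ell(x)\geq\ell(y)$ almost everywhere on $\{U(x,v)<U(y,v')\}$. Up to a null set, this is the set where $s(x)>s(y)$, or where $s(x)=s(y)$ and $v<v'$. So $s$ agrees with $\ell$. If instead $L_1\leq L_n$ almost surely, the same argument shows that $-s$ agrees with $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The joint density satisfies
\begin{equation}\label{eq:gauss}
f(x)/f(x^{ij})=\exp\{(\mu_j-\mu_i)(x_j-x_i)\}.
\end{equation}

(a) By Lemma~\ref{lem:ties}, the envelope of a fixed score depends only on the multiset of probabilities of the $n!$ rankings. Reordering the observations does not change that multiset. We may therefore assume that the means are nondecreasing. Then the law is ordered by $\id$, by \eqref{eq:gauss}, and Theorem~\ref{thm:main} applies.

(b) Take $\epsilon_j=1$ if $\mu_j\geq\mu_i$ for all $i<j$, and $\epsilon_j=-1$ otherwise. By \eqref{eq:gauss}, the law is ordered by $\id$ with these signs. The signs only reflect some coordinates of the p-value vector, so $s^*$ and $\id$ have the same envelope.

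(c) All signs are now $+1$. Let $\nu_1\geq\dots\geq\nu_n$ be the sorted means. Since $\mu_n$ is not a record, there are $1\leq a<b\leq n-1$ such that $\nu_j=\mu_n$ exactly for $a<j\leq b$. Define the \emph{pattern} of a permutation $\pi$ by $m_j(\pi)=\mu_{\pi^{-1}(j)}$. The ranking of the data by $\id$ equals $\pi$ with probability
\[
q(\pi)=\int_{x_1>\dots>x_n}f(x_\pi)\,dx,\qquad f(x_\pi)=c(x)\exp\Bigl\{\sum_jm_j(\pi)x_j\Bigr\},
\]
where $c(x)>0$ does not depend on $\pi$. In particular, $q(\pi)$ depends only on the pattern.

Let $\Pi_0$ be the set of permutations with pattern $\nu$. For $j\in\{a,b\}$, let $\Pi_j$ be the set of those whose pattern is $\nu$ with entries $j$ and $j+1$ exchanged, and let $q_j$ be the value of $q$ on $\Pi_j$. These three sets are disjoint. Negating the data exchanges the roles of $\Pi_a$ and $\Pi_b$, so we may assume that $q_a\geq q_b$. Put
\[
\mathcal A=\Pi_a\cup\{\pi:q(\pi)>q_a\},\qquad A=\bigcup_{\pi\in\mathcal A}I_\pi,\qquad\alpha=|A|.
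\]
Then $\P(p[\id]\in A)=\beta_n(\alpha;\id)$, and $\mathcal A$ is disjoint from $\Pi_b$.

Let $\sigma$ be the involution on permutations that keeps $R_1,\dots,R_{n-1}$ and exchanges the values $a$ and $b+1$ of $R_n=\pi(n)$. Set $\Delta(\pi)=\ind_{\sigma\pi\in\mathcal A}-\ind_{\pi\in\mathcal A}$. On $\Pi_0$ we have $a<\pi(n)\leq b$, so $\Delta=0$. On $\Pi_b$ we have $\Delta\geq0$. Let $\pi_1$ rank the first $n-1$ observations in nonincreasing order of their means, with $\pi_1(n)=b+1$. Then $\pi_1\in\Pi_b$ and $\sigma\pi_1\in\Pi_a$, so $\Delta(\pi_1)=1$.

For $x_1>\dots>x_n$, let $D(x)=\sum_\pi f(x_\pi)\Delta(\pi)$. Put $d_j(\pi)=\sum_{i\leq j}(\nu_i-m_i(\pi))$, which is nonnegative and vanishes at $j=n$. Summation by parts gives
\[
\frac{D(x)}{c(x)\exp\{\sum_j\nu_jx_j\}}=\sum_\pi\Delta(\pi)\exp\Bigl\{-\sum_{j<n}d_j(\pi)(x_j-x_{j+1})\Bigr\}.
\]
Set $x_b-x_{b+1}=1$ and let all other gaps tend to infinity. A term survives only if $d_j(\pi)=0$ for all $j\neq b$. This forces $m_j(\pi)=\nu_j$ for $j\notin\{b,b+1\}$, and hence $\pi\in\Pi_0\cup\Pi_b$. The limit is therefore at least $e^{-d_b(\pi_1)}>0$. So the open set $O=\{x_1>\dots>x_n:D(x)>0\}$ is nonempty.

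Define $s$ to equal $\id$, with one exception. At step $n$, if the sorted bag lies in $O$, it exchanges the scores of the $a$th and $(b+1)$th largest points. On such bags, the p-values fall in $I_{\sigma\pi}$ in place of $I_\pi$. Hence
\[
\beta_n(\alpha;s)\geq\P(p[s]\in A)=\beta_n(\alpha;\id)+\int_OD(x)\,dx>\beta_n(\alpha;\id).\qedhere
\]
\end{proof}

\end{document}
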